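\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CN}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}

\begin{document}

\title{Determinant Optimization is Fair to Every Group:\\
A Plank Theorem for PCA and\\ Dimension-Free Approximate Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis (PCA) of one dataset can be carried out by maximizing either the energy or the volume of the projected data. When several groups must share one projection, the two models differ, and the energy model may discard a group entirely. We show that the volume model over the complex numbers never does. Given shares $t_i$ that sum to one, it preserves a fraction $t_i$ of each of the $p$ leading principal variances of the $i$-th group. The bound is sharp, and it extends Ball's complex plank theorem from vectors to subspaces with no loss in the constant. Taking the shifts of a square matrix as the groups, we deduce that every complex matrix of norm at most one lies within $\varepsilon$ of a diagonalizable matrix whose eigenvector condition number, and number of distinct eigenvalues, are bounded in terms of $\varepsilon$ alone. In particular, every quasidiagonal operator is a norm limit of algebraic quasidiagonal operators.
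\end{abstract}

\section{Introduction}

Let $A_i\in\CN^{m_i\times n}$, $i=1,\dots,k$, be data matrices that record the same $n$ features for $k$ groups of items. Fix $1\le p<n$ and assume that each $A_i$ has rank at least $p$. We seek one loading matrix $X$ in the Stiefel manifold $\St(n,p)$ of complex $n\times p$ matrices with orthonormal columns, such that every $A_iX$ represents $A_i$ well. The importance of the groups is expressed by \emph{shares} $t_i>0$ with $\sum_i t_i=1$.

Classical PCA of the pooled data maximizes $\sum_i t_i\tr(X^*A_i^*A_iX)$. If the groups occupy orthogonal subspaces and one of them dominates, the result is $A_iX=0$ for all the others.

Hauser, Eftekhari and Matzinger \cite{HEM} studied the \emph{volume inflation function}
\[
g_d(X;A)=\frac{\det(X^*A^*AX)}{\det(X^*X)}
\]
on matrices $X$ of full column rank. For one real dataset, they proved that maximizing $g_d$ performs PCA and that all local maximizers are global. We apply their function to several groups.

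Let $\widehat A_i=U_iS_iV_i^*$ be a singular value decomposition of $A_i$ truncated to $p$ terms, so that $V_i\in\St(n,p)$ is a $p$-leading right-singular factor. Up to a constant factor, $g_d(X;\widehat A_i)$ equals
\[
g_i(X)=\frac{|\det(V_i^*X)|^2}{\det(X^*X)}\in[0,1].
\]
Writing $\CN^{n\times p}_p$ for the matrices of rank $p$, consider the program
\begin{equation}\label{program}
\arg\max\Big\{f(X):=\sum_{i=1}^k t_i\ln g_i(X):\;X\in\CN^{n\times p}_p\Big\}.
\end{equation}
The value $f(X)\in[-\infty,0]$ depends only on $\range(X)$. By compactness, the maximum is attained on $\St(n,p)$, and it is finite.

Program \eqref{program} can have poor local maximizers, as Section \ref{verification} shows. We therefore use a different notion of local optimality. Call $X$ \emph{rank-one optimal} if $f(X)>-\infty$ and $f(X+ab^*)\le f(X)$ for all vectors $a,b$ such that $X+ab^*$ has rank $p$. Every global maximizer is rank-one optimal.

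\section{Main Results and Prior Art}

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|$ for the spectral norm.

\begin{theorem}\label{share}
The following hold for all data and all shares.
\begin{itemize}
\item[i)] Every rank-one optimal $X\in\St(n,p)$ satisfies
\begin{equation}\label{fair}
\sigma_j(A_iX)^2\ge t_i\,\sigma_j(A_i)^2\qquad(i=1,\dots,k,\quad j=1,\dots,p).
\end{equation}
\item[ii)] For any $\delta>0$, a randomized iteration finds $X\in\St(n,p)$ satisfying \eqref{fair} with $t_i-\delta$ in place of $t_i$. It uses at most $2p(1+\ln n)/\delta^2$ rank-one updates in expectation.
\item[iii)] If the data, the loadings and the updates are restricted to be real, and all $t_i=1/k$, then Part i) holds with $\sin^2(\pi/2k)$ in place of $t_i$.
\end{itemize}
The factors in Parts i) and iii) are best possible for every $p$ and $k$.
\end{theorem}

Although the objective sees only products of singular values, \eqref{fair} controls each of them, by a factor independent of $n$ and $p$. This has a consequence for non-normal matrices. For a diagonalizable matrix $D$, define the \emph{eigenvector condition number}
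\[
\kappa(D)=\inf\{\|G\|\,\|G^{-1}\|:\;G^{-1}DG\text{ is diagonal}\}.
\]

\begin{theorem}\label{diag}
There is an absolute constant $c$ such that the following hold for all $n$, all $0<\varepsilon<1$ and all $B\in\CN^{n\times n}$ with $\|B\|\le1$.
\begin{itemize}
\item[i)] There is a diagonalizable $D$ with $\|B-D\|\le\varepsilon$ and
\[
\kappa(D)\le\exp\big(c\,\varepsilon^{-2}\ln^2(2/\varepsilon)\big).
\]
Its eigenvalues lie in a set $\Lambda_\varepsilon$ that depends only on $\varepsilon$ and has at most $c\,\varepsilon^{-2}\ln(2/\varepsilon)$ elements.
\item[ii)] There is a diagonalizable $C$ with $\|B-C\|\le\varepsilon$, all of whose spectral projectors have norm at most $\sqrt8/\varepsilon$, and which satisfies $\kappa(C)\le\sqrt{8n}/\varepsilon$.
\end{itemize}
\end{theorem}

Because Part i) is uniform in $n$, it applies to infinite direct sums. A bounded operator on a separable Hilbert space is \emph{block-diagonal} if it is an orthogonal direct sum of finite matrices. The \emph{quasidiagonal} operators are the norm limits of block-diagonal ones \cite{Halmos}. An operator is \emph{algebraic} if a nonzero polynomial annihilates it.

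\begin{corollary}\label{qd}
Every quasidiagonal operator is a norm limit of algebraic block-diagonal operators.
\end{corollary}

The results of \cite{HEM}, and their extension to other symmetric functions \cite{EH}, concern one dataset. Work on fair PCA \cite{Samadi,Tanti} treats several groups by semidefinite relaxation. It measures each group by a trace, and in general needs extra dimensions to match the relaxation. Theorem \ref{share} keeps the dimension $p$ and protects every component.

For $p=1$, the existence statement in Theorem \ref{share}.i) is Ball's complex plank theorem \cite{Ball}. Ortega-Moreno \cite{OMc} reproved that theorem by maximizing the same weighted product, multiplying the component orthogonal to one given vector by a complex scalar, and applying the maximum principle. Lemma \ref{ascent} builds directly on his idea. Scaling the whole orthogonal complement of $\range(V_i)$ would bound only the mean squared singular value of $V_i^*X$. We scale a single direction, which keeps every determinant affine and bounds the smallest singular value. We also put the argument in an averaged form, which gives Part ii) and allows a continuum of groups. For $p=1$, the existence statement in Part iii) is Fejes T\'oth's zone conjecture, proved by Jiang and Polyanskii \cite{JP}. Our proof of that part adapts the arguments of \cite{OMr,Zhao}.

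Approximate diagonalization was studied by Davies \cite{Davies}. Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} proved his conjecture by showing that a Gaussian perturbation achieves $\kappa\le4n^{3/2}(1+1/\varepsilon)$. Theorem \ref{diag}.ii) improves this by a factor of order $n$, and Theorem \ref{diag}.i) removes the dimension altogether. We know of no earlier bound independent of $n$. Whether such a bound can be polynomial in $1/\varepsilon$ is left open.

Keeping the pseudospectrum away from a grid is the ``shattering'' idea of \cite{BGKS}, where the bounds depend on $n$. The metric in Lemma \ref{nilpotent} is Rota's \cite{Rota}, and related nilpotent approximations in infinite dimension appear in \cite{AS}. Corollary \ref{qd} answers a question recorded as open by Marcoux \cite{Marcoux}; see also \cite{DHS}.

\section{Technical Details}

We use repeatedly that for $V,X\in\St(n,p)$,
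\begin{equation}\label{pyth}
\sigma_p(V^*X)^2=1-\|(\I-VV^*)X\|^2 .
\end{equation}
Moreover, $U_i^*A_i=S_iV_i^*$ gives
\begin{equation}\label{transfer}
\sigma_j(A_iX)\ge\sigma_j(S_iV_i^*X)\ge\sigma_j(A_i)\,\sigma_p(V_i^*X)\qquad(j\le p).
\end{equation}
Theorem \ref{share} thus reduces to lower bounds on $\sigma_p(V_i^*X)$.

We first define a random multiplier $\zeta$ depending on a parameter $\eta>0$. Let $\xi=x+\ii y$ be uniform on the circle $|\xi|=\eta$, and let $\gamma$ be an independent standard Cauchy variable. Set
\begin{equation}\label{zeta}
\zeta=\begin{cases}e^{\xi}&\text{if }x\le0,\\ e^{\ii(y+\gamma x)}&\text{if }x>0.\end{cases}
\end{equation}
Note that $0<|\zeta|\le1$.

\begin{lemma}\label{multiplier}
For all $\alpha,\beta\in\CN$ and $s\in[0,1]$,
\begin{align}
\E\ln|\alpha+\beta\zeta|^2&\ge\ln|\alpha+\beta|^2-\frac{2\eta}{\pi},\label{affine}\\
\E\ln(1-s+s|\zeta|^2)&\le-\frac{2s\eta}{\pi}+\frac{\eta^2}{8}.\label{gram}
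\end{align}
\end{lemma}

\paragraph{Proof:}
We may assume $(\alpha,\beta)\ne(0,0)$. The function $\ln|\alpha+\beta e^{\xi}|$ is subharmonic in $\xi$, so
\[
\E\ln|\alpha+\beta e^\xi|\ge\ln|\alpha+\beta|.
\]
The entire function $\beta+\alpha e^{-\xi}$ is bounded on the closed right half-plane. Its log-modulus is therefore at most the Poisson integral of its boundary log-modulus. The Poisson kernel at $x+\ii y$ is the density of $y+\gamma x$. Hence, for fixed $\xi$ with $x>0$,
\[
\ln|\alpha+\beta e^\xi|=x+\ln|\beta+\alpha e^{-\xi}|\le x+\E_\gamma\ln|\alpha+\beta\zeta|.
\]
For $x\le0$ we have $\zeta=e^\xi$. Since $\E\max(x,0)=\eta/\pi$, Inequality \eqref{affine} follows.

The function $\psi(u)=\ln(1-s+se^{2u})$ satisfies $\psi(0)=0$, $\psi'(0)=2s$ and $\psi''\le1$. Thus $\psi(u)\le2su+u^2/2$. Now take $u=\ln|\zeta|=\min(x,0)$, for which $\E u=-\eta/\pi$ and $\E u^2=\eta^2/4$. This gives \eqref{gram}.\hfill$\square$

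\medskip
The next lemma says that the objective can be increased whenever a group receives less than its share. The other groups are described by a measure.

\begin{lemma}\label{ascent}
Let $V\in\St(n,p)$ and $0<t\le1$. Let $\nu$ be a positive measure of mass $1-t$ on a bounded subset of $\CN^{p\times n}$, and put
\[
F(X)=t\ln|\det(V^*X)|^2+\int\ln|\det(LX)|^2\,d\nu(L)-\ln\det(X^*X).
\]
Suppose that $X\in\St(n,p)$ satisfies $F(X)>-\infty$ and $d:=t-\sigma_p(V^*X)^2>0$. Let $w$ be a leading left-singular vector of $(\I-VV^*)X$, draw $\zeta$ from \eqref{zeta} with $\eta=8d/\pi$, and set
\begin{equation}\label{update}
X_\zeta=X+(\zeta-1)ww^*X.
\end{equation}
Then $X_\zeta$ has rank $p$, and $\E F(X_\zeta)\ge F(X)+8d^2/\pi^2$.
\end{lemma}

\paragraph{Proof:}
By \eqref{pyth}, $s:=\|(\I-VV^*)X\|^2=1-t+d>0$. Hence $V^*w=0$ and $\|X^*w\|^2=s$. We examine the three terms of $F$ in turn.

The first term is unchanged, because $V^*X_\zeta=V^*X$.

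For every $L$, the matrix $LX_\zeta$ differs from $LX$ by $\zeta-1$ times a fixed matrix of rank at most one. So $\det(LX_\zeta)$ is affine in $\zeta$. By \eqref{affine}, the second term decreases in expectation by at most $(1-t)\,2\eta/\pi$. The integrals may be interchanged because the integrand is bounded above.

Finally, $X_\zeta^*X_\zeta=\I+(|\zeta|^2-1)X^*ww^*X$ has determinant $1-s+s|\zeta|^2>0$. Thus $X_\zeta$ has rank $p$, and \eqref{gram} applies to the third term. Altogether,
\[
\E F(X_\zeta)-F(X)\ge\frac{2\eta}{\pi}\big(s-(1-t)\big)-\frac{\eta^2}{8}=\frac{8d^2}{\pi^2}.
\]
\hfill$\square$

\paragraph{Proof of Theorem \ref{share}:}
For each $i$, the function $f$ has the form in Lemma \ref{ascent}, with $V=V_i$, $t=t_i$, and $\nu$ placing mass $t_l$ at $V_l^*$ for each $l\ne i$.

\emph{Part i).} If $\sigma_p(V_i^*X)^2<t_i$, then some rank-one update \eqref{update} increases $f$. So a rank-one optimal $X$ has $\sigma_p(V_i^*X)^2\ge t_i$ for all $i$, and \eqref{transfer} gives \eqref{fair}.

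\emph{Part ii).} Let $X_0$ be an orthonormal basis for the range of a standard complex Gaussian matrix $Z\in\CN^{n\times p}$. As long as some group has $t_i-\sigma_p(V_i^*X_r)^2>\delta$, apply \eqref{update} for the first such group and orthonormalize to obtain $X_{r+1}$. On termination, \eqref{transfer} gives the required bounds.

The variables $|\det(V_i^*Z)|^2$ and $\det(Z^*Z)$ are each products of independent Gamma variables, of shapes $1,\dots,p$ and $n-p+1,\dots,n$ respectively. Raising the shape from $j$ to $j+1$ raises the expected logarithm by $1/j$. Hence $\E f(X_0)\ge-p(1+\ln n)$. If $\tau$ denotes the number of updates, Lemma \ref{ascent} yields, for every $r$,
\[
0\ge\E f(X_{\min(\tau,r)})\ge-p(1+\ln n)+\frac{8\delta^2}{\pi^2}\,\E\min(\tau,r).
\]
Let $r\to\infty$ and use $\pi^2/8<2$.

\emph{Part iii).} Fix $i$ and write $\sigma_p(V_i^*X)=\sin\alpha$. We may assume $0<\alpha<\pi/2$. Choose real unit singular vectors $b,u$ with $V_i^*Xb=u\sin\alpha$ and $X^*V_iu=b\sin\alpha$, and put $v=V_iu$. Then $Xb=v\sin\alpha+w\cos\alpha$ for a unit vector $w$ with $V_i^*w=0$. If $b'\perp b$, then $Xb'$ is orthogonal to $v$ and to $Xb$, hence also to $w$. Therefore
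\[
X(\theta)=X(\I-bb^*)+\big(v\sin(\alpha-\theta)+w\cos(\alpha-\theta)\big)b^*
\]
has orthonormal columns and is a real rank-one update of $X=X(0)$.

The product $\prod_l\det(V_l^*X(\theta))$ is a nonzero real trigonometric polynomial of degree at most $k$. Its modulus is maximal at $\theta=0$, and it vanishes at $\theta=\alpha$. By the lemma of M.~Riesz \cite[Section 5.1]{BE}, such a polynomial has no zero at distance less than $\pi/2k$ from a point of maximum modulus. So $\alpha\ge\pi/2k$, and \eqref{transfer} applies.

Sharpness is shown in Section \ref{verification}.\hfill$\square$

\medskip
We now turn to Theorem \ref{diag}. The first step is to move many matrices away from singularity by one perturbation.

\begin{lemma}\label{invert}
For any $B_1,\dots,B_k\in\CN^{n\times n}$ and $h>0$, there is an $E$ with $\|E\|\le h$ such that $\sigma_n(B_i+E)\ge h/\sqrt{2k}$ for all $i$.
\end{lemma}

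\paragraph{Proof:}
Apply Theorem \ref{share}.i) with $2n$ features and $p=n$. Take one group $A_0=[\,\I,\;0\,]$ with share $1/2$, and $k$ groups $A_i=[\,B_i,\;h\I\,]$ with shares $1/(2k)$. Note that $\sigma_n(A_i)\ge h$ for $i\ge1$.

Let $X_1,X_2$ be the upper and lower $n\times n$ blocks of a maximizer $X\in\St(2n,n)$. The bound for $A_0$ gives $X_1^*X_1\succeq\I/2\succeq X_2^*X_2$. Hence $Y=X_2X_1^{-1}$ has $\|Y\|\le1$. Put $E=hY$. Then $A_iX=(B_i+E)X_1$ and $\|X_1\|\le1$, so
\[
\sigma_n(B_i+E)\ge\sigma_n(A_iX)\ge h/\sqrt{2k}.
\]
\hfill$\square$

\medskip
Along a curve, $k$ points can be placed at spacing of order $1/k$, which is eventually much smaller than $1/\sqrt k$. Lemma \ref{invert} therefore clears whole curves of spectrum. The real bound of Theorem \ref{share}.iii) would not suffice for this.

\begin{lemma}\label{grid}
Let $N\ge2$ be an integer and $h=1/N$. Tile $[-2,2]^2\subset\CN$ by $16N^2$ squares of side $h$, and let $\Gamma$ be the union of their boundaries. For every $B\in\CN^{n\times n}$ there is a $C$ with $\|B-C\|\le h$ and
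\[
\|(C-z\I)^{-1}\|\le160N^3\qquad(z\in\Gamma).
\]
\end{lemma}

\paragraph{Proof:}
The set $\Gamma$ consists of $2(4N+1)$ segments of length $4$. Let $K=80N^3$, cut the segments into pieces of length $1/K$, and let $z_1,\dots,z_k$ be the midpoints of the pieces. Then $k\le40NK$. Lemma \ref{invert}, applied to the matrices $B-z_i\I$, gives $C=B+E$ with
\[
\sigma_n(C-z_i\I)\ge\frac{1}{N\sqrt{80NK}}=\frac1K .
\]
Each $z\in\Gamma$ is within $1/(2K)$ of some $z_i$. Thus $\sigma_n(C-z\I)\ge1/(2K)$.\hfill$\square$

\medskip
Within each square we need the following approximation. Its error is measured in the original norm and does not depend on $M$.

\begin{lemma}\label{nilpotent}
Let $T$ be a square matrix with $\|T^j\|\le M(h/\sqrt2)^j$ for all $j\ge0$, and let $\ell=\lceil\log_2(2M)\rceil$. Then there are orthogonal projectors $P_0,\dots,P_{\ell-1}$, possibly zero, with mutually orthogonal ranges and sum $\I$, such that
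\[
\Big\|T-\sum_{a<b}P_aTP_b\Big\|\le4h.
\]
\end{lemma}

\paragraph{Proof:}
Let $H=\sum_{j\ge0}h^{-2j}(T^j)^*T^j$. Then $\I\preceq H\preceq2M^2\I$ and $T^*HT=h^2(H-\I)\preceq h^2H$. So $R=H^{1/2}$ has its spectrum in $[1,2^\ell)$ and satisfies $\|RTR^{-1}\|\le h$.

Let $P_a$ be the spectral projector of $R$ for $[2^a,2^{a+1})$. Then
\[
\|P_aTP_b\|\le\|P_aR^{-1}\|\,\|RTR^{-1}\|\,\|RP_b\|\le2^{\,b+1-a}h.
\]
For fixed $d\ge0$, the terms of $\sum_bP_{b+d}TP_b$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. This sum therefore has norm at most $2^{1-d}h$. Summing over $d\ge0$ gives $4h$.\hfill$\square$

\paragraph{Proof of Theorem \ref{diag}.i):}
Let $N=\lceil6/\varepsilon\rceil$ and $h=1/N$, and take $C$ from Lemma \ref{grid}. Since $\|C\|<2$ and no eigenvalue lies on $\Gamma$, every eigenvalue lies in the interior of one of the squares.

Choose a Schur form of $C$ in which eigenvalues from the same square are consecutive. In this orthonormal basis, $C$ is block upper triangular, with one diagonal block $C_Q$ for each square $Q$ that contains eigenvalues. For $z\in\partial Q$, the matrix $(C_Q-z\I)^{-1}$ is a diagonal block of $(C-z\I)^{-1}$, so its norm is at most $160N^3$.

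Let $z_Q$ be the centre of $Q$, and put $T_Q=C_Q-z_Q\I$. Cauchy's formula on $\partial Q$ gives
\[
\|T_Q^j\|\le\frac{4h}{2\pi}\cdot160N^3\Big(\frac{h}{\sqrt2}\Big)^j\le102N^2\Big(\frac{h}{\sqrt2}\Big)^j .
\]
Lemma \ref{nilpotent} applies with $\ell=\lceil\log_2(204N^2)\rceil$ and yields projectors $P_{Q,a}$. Define $D$ by replacing each diagonal block $C_Q$ with
\[
\sum_{a=0}^{\ell-1}\Big(z_Q+\frac{ah}{\ell}\Big)P_{Q,a}+\sum_{a<b}P_{Q,a}T_QP_{Q,b},
\]
and leaving the other blocks unchanged. Then $C-D$ is block diagonal with blocks of norm at most $5h$. Hence $\|B-D\|\le6h\le\varepsilon$, and $\|D\|\le2$.

Let $\Lambda_\varepsilon$ consist of the points $z_Q+ah/\ell$, for all squares $Q$ and all $0\le a<\ell$. These are $q=16N^2\ell$ points at mutual distance at least $h/\ell$. With respect to the ranges of the $P_{Q,a}$, the matrix $D$ is block upper triangular, and its diagonal blocks are $\lambda\I$ for distinct $\lambda\in\Lambda_\varepsilon$. The product of the corresponding factors $D-\lambda\I$ is zero. So $D$ is diagonalizable, and its spectral projectors satisfy
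\[
\Pi_\lambda=\prod_{\mu\ne\lambda}\frac{D-\mu\I}{\lambda-\mu},\qquad\|\Pi_\lambda\|\le(4N\ell)^q,
\]
where $\mu$ runs over the distinct eigenvalues of $D$.

Let $G_\lambda$ be an orthonormal basis of $\range(\Pi_\lambda)$, and let $G$ have the block columns $G_\lambda$. Then $G$ diagonalizes $D$, and $G^{-1}$ has the block rows $G_\lambda^*\Pi_\lambda$. Thus $\|G\|\le\sqrt q$ and $\|G^{-1}\|\le\sqrt q\,(4N\ell)^q$, so that $\kappa(D)\le q(4N\ell)^q$. Since $N\le7/\varepsilon$, both bounds follow.\hfill$\square$

\paragraph{Proof of Corollary \ref{qd}:}
It suffices to approximate a block-diagonal operator $\bigoplus_rB_r$ of norm at most one. Apply Theorem \ref{diag}.i) to each $B_r$ with the same $\varepsilon$. The resulting operator $\bigoplus_rD_r$ is within $\varepsilon$ of the given one and is annihilated by $\prod_{\lambda\in\Lambda_\varepsilon}(z-\lambda)$.\hfill$\square$

\medskip
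For Theorem \ref{diag}.ii), we use one group for each point of a disc.

\begin{lemma}\label{residues}
Let $\|B\|\le1$ and $0<\varepsilon<1$. There is a diagonalizable $C$ with $\|B-C\|\le\varepsilon$ whose spectral projectors satisfy
\begin{equation}\label{bessel}
\sum_\lambda|b^*\Pi_\lambda a|^2\le8/\varepsilon^2\qquad\text{for all unit vectors }a,b.
\end{equation}
\end{lemma}

\paragraph{Proof:}
Let $\Omega=\{z:|z|\le2\}$, and let $d^2z$ denote area measure. For $X\in\CN^{2n\times n}_n$ with blocks $X_1,X_2$, put
\[
F(X)=\tfrac12\ln|\det X_1|^2+\frac1{8\pi}\int_\Omega\ln\big|\det\big((B-z\I)X_1+\varepsilon X_2\big)\big|^2d^2z-\ln\det(X^*X).
\]
This has the form in Lemma \ref{ascent} with $t=1/2$, and it depends only on $\range(X)$. It is upper semicontinuous by Fatou's lemma, and finite at $X_1=\I$, $X_2=0$. So it has a global maximizer $X\in\St(2n,n)$.

Lemma \ref{ascent} forces $\sigma_n(X_1)^2\ge1/2$. As in Lemma \ref{invert}, $Y=X_2X_1^{-1}$ has $\|Y\|\le1$. Put $C=B+\varepsilon Y$. The matrix $Y$ maximizes
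\[
Y'\mapsto\frac1{8\pi}\int_\Omega\ln|\det(B+\varepsilon Y'-z\I)|^2\,d^2z-\ln\det\big(\I+(Y')^*Y'\big).
\]
Take $Y'=Y+re^{\ii\theta}ab^*$ and average over $\theta$. The determinant under the integral is multiplied by $1+\varepsilon re^{\ii\theta}\phi(z)$, where $\phi(z)=b^*(C-z\I)^{-1}a$. By concavity of $\ln\det$, the average of the subtracted term is at most
\[
\ln\det(\I+Y^*Y+r^2bb^*)\le\ln\det(\I+Y^*Y)+r^2.
\]
Jensen's formula therefore gives, with $\ln^+=\max(\ln,0)$,
\begin{equation}\label{weak}
\int_\Omega\ln^+\big(\varepsilon^2r^2|\phi(z)|^2\big)\,d^2z\le8\pi r^2\qquad(r>0).
\end{equation}

The poles $\lambda$ of $\phi$ lie in the interior of $\Omega$. Let $m_\lambda$ be their orders and $c_\lambda$ their leading coefficients. Fix $0<\beta<1$. On small disjoint discs around the poles, we have $|\phi(z)|\ge\beta|c_\lambda|\,|z-\lambda|^{-m_\lambda}$. Since $\int_{\CN}\ln^+(\alpha^2|z|^{-2m})\,d^2z=\pi m\alpha^{2/m}$ for $\alpha>0$, Inequality \eqref{weak} implies
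\[
\sum_\lambda m_\lambda\big(\beta\varepsilon r|c_\lambda|\big)^{2/m_\lambda}\le8r^2
\]
for all small $r$. Letting $r\to0$ shows that every $m_\lambda=1$. Letting $\beta\to1$ then gives $\sum_\lambda|c_\lambda|^2\le8/\varepsilon^2$.

As $a$ and $b$ were arbitrary, the resolvent of $C$ has only simple poles. So $C$ is diagonalizable, and the residue of $\phi$ at an eigenvalue $\lambda$ is $-b^*\Pi_\lambda a$. This proves \eqref{bessel}.\hfill$\square$

\paragraph{Proof of Theorem \ref{diag}.ii):}
Take $C$ from Lemma \ref{residues}. The bound on $\|\Pi_\lambda\|$ is immediate from \eqref{bessel}.

Write $\Pi_\lambda=G_\lambda W_\lambda^*$, where both factors have $n_\lambda=\operatorname{rank}\Pi_\lambda$ columns. For positive definite matrices $H_\lambda$, let $G$ have the block columns $G_\lambda H_\lambda^{1/2}$. Then $G$ diagonalizes $C$, and $G^{-1}$ has the block rows $H_\lambda^{-1/2}W_\lambda^*$. Hence
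\[
2\kappa(C)\le\|G\|^2+\|G^{-1}\|^2=\max_{\Phi,\Psi}\sum_\lambda\big(\tr(H_\lambda\Phi_\lambda)+\tr(H_\lambda^{-1}\Psi_\lambda)\big).
\]
Here $\Phi,\Psi$ range over the positive semidefinite matrices of trace one, $\Phi_\lambda=G_\lambda^*\Phi G_\lambda$, and $\Psi_\lambda=W_\lambda^*\Psi W_\lambda$. The sum is continuous, convex in $(H_\lambda)$, and linear in $(\Phi,\Psi)$, which ranges over a compact convex set. By Sion's minimax theorem \cite{Sion}, the infimum over $(H_\lambda)$ may be taken inside the maximum.

Put $M_\lambda=\Phi_\lambda^{1/2}\Psi_\lambda\Phi_\lambda^{1/2}$. The infimum of the term indexed by $\lambda$ is at most $2\tr M_\lambda^{1/2}$. For invertible $\Phi_\lambda,\Psi_\lambda$, this value is attained at $H_\lambda=\Phi_\lambda^{-1/2}M_\lambda^{1/2}\Phi_\lambda^{-1/2}$. The general case follows by adding a small multiple of $\I$ to both matrices and passing to the limit.

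By Cauchy--Schwarz and $\sum_\lambda n_\lambda=n$,
\[
\Big(\sum_\lambda\tr M_\lambda^{1/2}\Big)^2\le n\sum_\lambda\tr M_\lambda=n\sum_\lambda\tr(\Phi\Pi_\lambda\Psi\Pi_\lambda^*)\le\frac{8n}{\varepsilon^2}.
\]
The last step uses \eqref{bessel}, since $\Phi$ and $\Psi$ are convex combinations of matrices $bb^*$ and $aa^*$ with unit vectors $a,b$. Thus $\kappa(C)\le\sqrt{8n}/\varepsilon$.\hfill$\square$

\section{Verification of Sharpness}\label{verification}

We report no numerical experiments. The following exact examples show how far the results can be improved.

\paragraph{Complex shares.}
Let $A_i=V_i^*$, where the $V_i$ have mutually orthogonal ranges. For any $X\in\St(n,p)$ and any unit vector $b$,
\[
\sum_i\sigma_p(A_iX)^2\le\sum_i\|V_i^*Xb\|^2\le1.
\]
No method can therefore guarantee factors in \eqref{fair} whose sum exceeds one.

\paragraph{Real shares.}
Let $n=p+1$ and $A_i=V_i^*$, where $\range(V_i)$ is the hyperplane with normal $u_i=(\cos(\pi i/k),\sin(\pi i/k),0,\dots,0)$. If a real loading matrix $X$ spans the hyperplane with unit normal $x$, then \eqref{pyth} gives $\sigma_p(A_iX)=|x^*u_i|$. The lines spanned by the $u_i$ are equally spaced in a plane, so $|x^*u_i|\le\sin(\pi/2k)$ for some $i$. This completes the proof of Theorem \ref{share}.

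Real loadings can thus be limited to shares of order $1/k^2$, whereas complex loadings achieve $1/k$. For real data, the full shares can also be obtained with at most $2p$ real features. Indeed, let $W$ be a real orthonormal basis for the span of the real and imaginary parts of the columns of a complex solution $X$. Then $X=WW^*X$, and so $\sigma_j(A_iW)\ge\sigma_j(A_iX)$.

\paragraph{Ordinary local maximizers.}
Let $n=2$, $p=1$, $k\ge3$ and $t_i=1/k$. Take $A_i=(1,\,-M\omega^i)/\sqrt{1+M^2}$, where $M>0$ and $\omega$ is a primitive $k$-th root of unity. At $X=(1,z)^{\mathsf T}$,
\[
f(X)=\frac1k\ln|1-(Mz)^k|^2-\ln(1+|z|^2)-\ln(1+M^2).
\]
This has a strict local maximum at $z=0$, where each group keeps only the fraction $1/(1+M^2)$ of its variance. Rank-one optimality in Theorem \ref{share}.i) therefore cannot be replaced by ordinary local optimality.

\paragraph{The number of eigenvalues.}
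Let $B$ be diagonal, with entries forming a maximal $3\varepsilon$-separated subset of the unit disc. There are at least $1/(9\varepsilon^2)$ of them, and the closed discs of radius $\varepsilon$ around them are disjoint. By the Bauer--Fike theorem and continuity of eigenvalues, every $D$ with $\|B-D\|\le\varepsilon$ has an eigenvalue in each of these discs. The size of $\Lambda_\varepsilon$ in Theorem \ref{diag}.i) is therefore optimal up to the logarithmic factor.

\end{document}
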